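# Mixture Density Estimation by Gradient Descent on a Kernel Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The statistical guarantees for fitting a mixture by minimizing a kernel distance concern the global minimizer of a nonconvex function. We show that no global search is needed when the components are indexed by an interval $[-M,M]$ and the kernel satisfies a monotonicity condition on its spectrum. One kernel serves all self-decomposable location families of variance at most one, including the Gaussian, Laplace, logistic and Student families. Given $n$ samples from any mixture of such a family, *every* local minimizer over equally weighted $k$-component mixtures has error $O(M/\sqrt n+M/k)$. Gradient descent with a small weight decay reaches this accuracy in polynomially many steps, even if all components start at one end of the interval. No separation or regularity of the mixing measure is assumed, and the bounds extend to misspecified models and to other one-parameter families. The proof combines a virial identity with a rational multiplier built from the sign changes of the gradient field.**

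## I. Introduction

Let $S:=\{X_j\}_{j=1}^n$ be an i.i.d. sample from an unknown density $f$ on $(\mathcal X,\mathscr A,\mu)$, and let $\mathcal C:=\{\phi_\theta:\theta\in\Theta\}$ be a family of densities. Write

$$\mathcal G:=\Big\{g_{\mathbb P}=\int_\Theta\phi_\theta\,d\mathbb P(\theta):\ \mathbb P\in M_+^1(\Theta)\Big\},$$

where $M_+^1(\Theta)$ denotes the probability measures on $\Theta$. Li and Barron [2] and Rakhlin et al. [3] bounded the Kullback–Leibler risk of fitted $k$-component mixtures under bounded density ratios. Sriperumbudur [1] used instead the distance $\gamma_K$ between embeddings in a reproducing kernel Hilbert space (RKHS). For a bounded kernel $K$ and arbitrary $f$ and $\mathcal C$, he showed that the minimizer $g_{\rm emp}$ of $\gamma_K(S,\cdot)$ over $k$-component mixtures satisfies

$$\gamma_K(f,g_{\rm emp})\le\inf_{g\in\mathcal G}\gamma_K(f,g)+O_f\Big(\frac1{\sqrt n}\Big)+O\Big(\frac1{\sqrt k}\Big).\tag{1}$$

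His proof needs only equal weights, so (1) also holds for a global minimizer of

$$L(\boldsymbol\theta):=\gamma_K^2(S,g_{\boldsymbol\theta}),\qquad g_{\boldsymbol\theta}:=\frac1k\sum_{i=1}^k\phi_{\theta_i},\qquad\boldsymbol\theta\in\Theta^k .$$

However, $L$ is not convex, and the greedy procedure of [2] requires a global search over $\Theta$ at each step. We ask whether a bound like (1) holds for the mixture that local descent finds.

For the likelihood, the answer is negative. Srebro [4] conjectured that equally weighted Gaussian mixtures have no bad local maxima of the population likelihood, and Jin et al. [5] refuted this already on the line. Global convergence is known for two components [6] and, with overparameterization, for well-separated components [7]. A recent preprint [8] shows that on the line, with free weights, population EM for Gaussian mixtures reaches the global maximum in the limit.

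For kernel distances, global convergence of gradient flows was studied in [9]. Positive answers are known for kernels that are nonsmooth on the diagonal, notably $-|x-y|$ on the line [10] and the Coulomb kernel [11], [12]. For more regular Sobolev kernels, the rates in [12] are local. Fitting a mixture smooths the kernel, because it is integrated against the components. For smooth objectives, [13] treats a symmetric pair of Gaussians, and [14] studies local minima when the weights are also optimized. General convergence results use moving weights and an initialization that covers $\Theta$ [15], or annealed noise at a logarithmic rate [16].

In this paper we take $\Theta=[-M,M]$, $M\ge1$, and give a class of kernels for which local descent succeeds. For a self-decomposable location family of variance at most one and any $f\in\mathcal G$, every local minimizer $\hat g$ satisfies

$$\mathbb E\,\gamma_K(f,\hat g)\le\frac{12M}{\sqrt n}+\frac{2M}k.\tag{2}$$

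Gradient descent with weight decay comes within $9M\rho$ of this bound after $64M^3\rho^{-9}$ steps, from any starting locations that are $1/k$ apart. To our knowledge, this is the first guarantee for local descent on the locations of a smooth mixture objective that is uniform over all mixing measures and polynomial in both $M$ and the accuracy.

Polynomial-time estimation on the line is already possible by convex methods, for example [17]. Our contribution concerns the nonconvex estimator of [1]. The proof does not use total positivity, the classical tool for univariate mixtures [18], which fails for Student components.

Section II constructs the kernels and proves the inequality on which the results rest. Section III contains the main theorem.

## II. RKHS Embeddings with a Monotone Spectrum

We write $\mathrm i:=\sqrt{-1}$ and $\hat\nu(\xi):=\int e^{-\mathrm i\xi t}d\nu(t)$. For a weight $w>0$ on $\mathbb R$, define

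$$|h|_w^2:=\frac1{2\pi}\int w|h|^2\,d\xi,\qquad\|v\|^2:=\frac1{2\pi}\int\frac{|\hat v|^2}{w}\,d\xi .$$

*Definition 1 (Monotone embedding):* A measurable function $Y:\mathcal X\times\mathbb R\to\mathbb C$ and a weight $w$ form a *monotone embedding* of $\mathcal C$ if the following hold.

(i) Each $Y(x,\cdot)$ is $C^2$, with $Y(x,0)=1$ and $Y(x,-\xi)=\overline{Y(x,\xi)}$, and

$$\int Y(x,\xi)\phi_\theta(x)\,d\mu(x)=e^{-\mathrm i\xi\theta},\qquad\theta\in\Theta .$$

(ii) The weight $w$ is even, positive, $C^1$ and **nonincreasing on $[0,\infty)$**. It decays at least exponentially, $\int (w')^2/w<\infty$, and $\frac1{2\pi}\int(1+\xi^2)w\le1$.

(iii) $V^2(x):=M^2|Y(x,\cdot)|_w^2+|\partial_\xi Y(x,\cdot)|_w^2$ is finite, and $\sup_\theta\int V^2\phi_\theta\,d\mu<\infty$.

For a distribution $Q$ with $\int V^2dQ<\infty$, let $Y_Q:=\int Y(x,\cdot)\,dQ(x)$. We identify $S$ with its empirical measure. By (i), $Y_{g_{\mathbb P}}=\hat{\mathbb P}$. Define

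$$\gamma_K(P,Q):=\Big|\frac{Y_P-Y_Q}{\xi}\Big|_w,\qquad\gamma_{K_1}^2(P,Q):=M^2|Y_P-Y_Q|_w^2+|Y_P'-Y_Q'|_w^2 .$$

Both are kernel distances, and both are metrics on $\mathcal G$. The feature map of $K$ is $x\mapsto(Y(x,\cdot)-1)/(\mathrm i\xi)$, and that of $K_1$ is $x\mapsto(MY(x,\cdot),\partial_\xi Y(x,\cdot))$. We fit with $K$, while $K_1$ measures noise and misspecification.

If $h(0)=0$, monotonicity gives $\sqrt{w(\xi)}\,|h(\xi)|\le\int_0^\xi\sqrt w\,|h'|$ for $\xi>0$. Hardy's inequality therefore yields

$$\gamma_K\le2\gamma_{K_1}.\tag{3}$$

We give three examples.

*(a) Self-decomposable location families.* Let $\phi_\theta=\phi(\cdot-\theta)$, where $\phi$ has mean zero and variance at most one. Suppose that for every $c\in(0,1)$ there is a probability measure $\nu_c$ with $\hat\phi(\xi)=\hat\phi(c\xi)\hat\nu_c(\xi)$. After centering and scaling, this covers the Gaussian, Laplace, logistic, gamma and Gumbel laws, and Student laws with more than two degrees of freedom [19].

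The defining identity shows that $|\hat\phi|$ is nonincreasing on $[0,\infty)$. Such laws are infinitely divisible, so $\hat\phi$ has no zeros, and Kolmogorov's representation [19] gives $|(\log\hat\phi)''|\le1$. Hence $|\hat\phi'/\hat\phi|\le|\xi|$. For $b\in(0,1]$, put

$$Y(x,\xi):=\frac{e^{-\mathrm i\xi x}}{\hat\phi(\xi)},\qquad w:=\kappa|\hat\phi|^2,\qquad\kappa(\xi):=b^3e^{-b^2\xi^2/2}.$$

This $Y$ is the usual device in deconvolution [20]. Since $\frac1{2\pi}\int(1+\xi^2)\kappa\le1$, Definition 1 holds with

$$V^2(x)\le M^2+\frac1{2\pi}\int\kappa\,(|x|+|\xi|)^2\le M^2+1+x^2.\tag{4}$$

The resulting distance does not depend on $\phi$. With $Z$ standard normal,

$$\gamma_K^2(P,Q)=\frac1{2\pi}\int\kappa\,\frac{|\hat P-\hat Q|^2}{\xi^2}=-\frac{b^3}2\iint\mathbb E|x-y+bZ|\,d(P-Q)(x)\,d(P-Q)(y).$$

It is a smoothed Cramér distance. Closely related distances were proposed for gradient methods in [21] and [22].

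*(b) Other location families.* If $\phi$ has finite variance and $\hat\phi$ has no zeros, the same $Y$ works with any $w$ as in (ii) that decays fast enough.

*(c) Poisson mixtures.* If $\phi_\theta$ is Poisson with mean $\theta+M$, take $Y(x,\xi)=e^{\mathrm i\xi M}(1-\mathrm i\xi)^x$ and $w=e^{-3M\xi^2}$. Condition (iii) holds because the second moments of $Y$ and $\partial_\xi Y$ are at most a polynomial in $\xi$ times $e^{2M\xi^2}$.

From now on, fix a monotone embedding. For $\boldsymbol\theta\in\Theta^k$, let $\mathbb P_{\boldsymbol\theta}:=\frac1k\sum_i\delta_{\theta_i}$ and define the *force* $\Psi=\Psi_{\boldsymbol\theta}$ by

$$\hat\Psi:=wD,\qquad D:=\frac{\hat{\mathbb P}_{\boldsymbol\theta}-Y_S}{\mathrm i\xi}.$$

Then $D$ is $C^1$ and $\|\Psi\|^2=L(\boldsymbol\theta)$. The function $\Psi$ is real-valued, and it is analytic on $\mathbb R$ because $w$ decays exponentially. With $\hat\psi:=w$, differentiation gives

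$$\partial_iL=-\frac2k\Psi(\theta_i),\qquad\partial_i\partial_lL=\frac2{k^2}\psi(\theta_i-\theta_l)-\frac2k\Psi'(\theta_i)\mathbf 1_{i=l}.\tag{5}$$

The normalization of $w$ and the Cauchy–Schwarz inequality give the pointwise bounds

$$|v|,\,|v'|\le\|v\|,\qquad|\psi|\le1,\qquad|\Psi'|\le1+B,\qquad B:=\frac1{2\pi}\int w|Y_S|.\tag{6}$$

Call an index $i$ *blocked* if $\theta_i=-M$ and $\Psi(-M)<0$, or if $\theta_i=M$ and $\Psi(M)>0$. Let $I$ be the set of the other indices, and put

$$\Gamma:=\inf_{g\in\mathcal G}\gamma_{K_1}(S,g).$$

The next result bounds the objective by the behavior of the force at the current locations.

*Theorem 2:* For every $\boldsymbol\theta\in\Theta^k$ there are zeros $u_1,\dots,u_m\in(-M,M)$ of $\Psi$, with $m\ge0$, and numbers $c_j>0$ with $\sum_jc_j\le M^2$, such that the functions $v_j(t):=\Psi(t)/(t-u_j)$ satisfy $\|v_j\|<\infty$ and

$$\frac{L(\boldsymbol\theta)}4\le3\Gamma^2+\frac{2M}k\sum_{i\in I}|\Psi(\theta_i)|+\sum_{j=1}^mc_j\Big(\frac1k\sum_{i\in I}v_j(\theta_i)-\frac{\|v_j\|^2}4\Big).\tag{7}$$

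*Proof:* If $\Psi\equiv0$, take $m=0$. Otherwise $\Psi$ has finitely many zeros in $\Theta$.

*Step 1: a test function of one sign.* One-signed test functions and the partial fractions below are classical in the theory of moments [23].

Let $u_1<\dots<u_m$ be the points of $(-M,M)$ at which $\Psi$ changes from negative to positive, and set $u_0:=-M$, $u_{m+1}:=M$. For $0\le j\le m$ there is $d_j\in[u_j,u_{j+1}]$ such that $\Psi\ge0$ on $(u_j,d_j)$ and $\Psi\le0$ on $(d_j,u_{j+1})$. These points interlace:

$$d_0<u_1<d_1<\dots<u_m<d_m .$$

Moreover, $d_0=-M$ if $\Psi(-M)<0$, and $d_m=M$ if $\Psi(M)>0$. Define $\alpha$ and $c_j$ by

$$R(t):=\frac{\prod_{j=0}^m(t-d_j)}{\prod_{j=1}^m(t-u_j)}=t-\alpha-\sum_{j=1}^m\frac{c_j}{t-u_j}.$$

The function $R$ is negative on $(u_j,d_j)$ and positive on $(d_j,u_{j+1})$. Hence $c_j>0$, and so $R'>0$ away from the poles. It follows that $1/R=\sum_j\pi_j/(t-d_j)$ with $\pi_j=1/R'(d_j)>0$. Comparing expansions at infinity gives

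$$\sum_j\pi_j=1,\qquad\sum_j\pi_jd_j=\alpha,\qquad\sum_j\pi_jd_j^2=\alpha^2+\sum_jc_j .$$

Thus $|\alpha|\le M$ and $\sum_jc_j\le M^2$. The continuous function

$$U:=R\Psi=(t-\alpha)\Psi-\sum_jc_jv_j$$

satisfies $U\le0$ on $\Theta$, and $U(\theta_i)=0$ for every blocked $i$.

*Step 2: the linear term.* This step is a virial (Pohozaev-type) identity. Fix $\mathbb P\in M_+^1(\Theta)$ and put

$$\sigma:=\mathbb P_{\boldsymbol\theta}-\mathbb P,\qquad E:=\hat{\mathbb P}-Y_S,\qquad\eta:=\gamma_{K_1}(S,g_{\mathbb P}),\qquad s(\xi):=\frac{\xi}{w(\xi)}.$$

Then $\hat\sigma=\mathrm is\hat\Psi-E$ and $\eta^2=M^2|E|_w^2+|E'|_w^2$. The monotonicity of $w$ gives

$$s'\ge1/w.\tag{8}$$

For a real function $v$ with $\hat v\in L_1$, we have $\int v\,d\sigma=\frac1{2\pi}\int\operatorname{Re}(\hat v\,\overline{\hat\sigma})$.

The transform of $(t-\alpha)\Psi$ is $\mathrm i\hat\Psi'-\alpha\hat\Psi$. It is integrable, since $\hat\Psi'=w'D+wD'$ and $|D|_w$, $|D'|_w$ and $\int(w')^2/w$ are finite. We have

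$$\operatorname{Re}\big[(\mathrm i\hat\Psi'-\alpha\hat\Psi)\overline{\hat\sigma}\big]=\frac s2\big(|\hat\Psi|^2\big)'-\operatorname{Re}\big[(\mathrm i\hat\Psi'-\alpha\hat\Psi)\bar E\big].$$

Integrate both terms by parts over $[-A,A]$. The boundary terms are bounded by the values at $\pm A$ of $w|\xi||D|^2+w|D||E|$. This function is integrable, so they vanish along a sequence $A\to\infty$. By (8) and the Cauchy–Schwarz inequality,

$$\int(t-\alpha)\Psi\,d\sigma\le-\frac{\|\Psi\|^2}2+\|\Psi\|\big(|E'|_w+M|E|_w\big)\le-\frac{\|\Psi\|^2}4+2\eta^2.\tag{9}$$

*Step 3: the poles.* Let $\Psi(u)=0$ and $v:=\Psi/(t-u)$. Consider

$$z(\xi):=\mathrm ie^{-\mathrm i\xi u}\int_\xi^\infty e^{\mathrm i\zeta u}\hat\Psi(\zeta)\,d\zeta=-\mathrm ie^{-\mathrm i\xi u}\int_{-\infty}^\xi e^{\mathrm i\zeta u}\hat\Psi(\zeta)\,d\zeta .$$

The two expressions agree because $\Psi(u)=0$. They give $\mathrm iz'-uz=\hat\Psi$. By monotonicity and the Cauchy–Schwarz inequality,

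$$|z(\xi)|^2\le\frac{w(\xi)}{|\xi|}\int_{|\xi|}^\infty w\,|\hat{\mathbb P}_{\boldsymbol\theta}-Y_S|^2 .$$

Hence $z,z'\in L_1$, $z=\hat v$, and $s|z|^2\to0$ at infinity. Substituting $\hat\Psi=\mathrm iz'-uz$ into $\hat\sigma$, we obtain

$$\operatorname{Re}(z\overline{\hat\sigma})=-\frac s2\big(|z|^2\big)'-\operatorname{Re}(z\bar E).$$

Integrate the first term by parts, and use (8) and $|zE|\le|z|^2/(4w)+w|E|^2$. This gives

$$\int_{-A}^A\operatorname{Re}(z\overline{\hat\sigma})\ge\int_{-A}^A\Big(\frac{|z|^2}{4w}-w|E|^2\Big)-o(1).$$

Letting $A\to\infty$ shows that $\|v\|<\infty$ and

$$\int v\,d\sigma\ge\frac{\|v\|^2}4-\frac{\eta^2}{M^2}.\tag{10}$$

*Step 4: conclusion.* Since $\int U\,d\mathbb P\le0$, inequalities (9) and (10) give

$$\frac1k\sum_{i\in I}U(\theta_i)=\int U\,d\mathbb P_{\boldsymbol\theta}\le\int U\,d\sigma\le-\frac{\|\Psi\|^2}4-\sum_jc_j\frac{\|v_j\|^2}4+3\eta^2 .$$

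Expand $U$ on the left and use $|\theta_i-\alpha|\le2M$. The objects in Step 1 do not depend on $\mathbb P$, so taking the infimum over $\mathbb P$ proves (7). ∎

## III. Bounds for Local Minimizers and Gradient Descent

We first specify the algorithm. Choose $\rho,\beta\in(0,1]$ and any starting point $\mathbf q\in\Theta^k$ with $q_{i+1}-q_i\ge\beta/k$. Let $\lambda:=\rho^3/M$ and $0<\tau\le1/(3+B)$. Starting from $\boldsymbol\theta^0=\mathbf q$, iterate

$$\theta_i^{t+1}=\Pi\Big(\theta_i^t+\tau\big[\Psi_{\boldsymbol\theta^t}(\theta_i^t)-\lambda(\theta_i^t-q_i)\big]\Big),\tag{11}$$

where $\Pi$ is the projection onto $\Theta$. By (5), this is projected gradient descent on

$$J(\boldsymbol\theta):=L(\boldsymbol\theta)+\frac\lambda k\sum_i(\theta_i-q_i)^2 .$$

The second term is a weight decay toward the starting point, and it is at most $4M\rho^3$. Put $\Delta:=L(\mathbf q)-\min_{\Theta^k}L$.

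*Theorem 3:* Let $K$ and $K_1$ come from a monotone embedding. For every sample $S$ and every $k$, the following hold.

(i) Every local minimizer $\boldsymbol\theta$ of $L$ on $\Theta^k$ satisfies

$$\gamma_K(S,g_{\boldsymbol\theta})\le4\Gamma+\frac{2M}k .$$

(ii) For every positive integer $T\ge4M^2\Delta/(\tau\beta^2\rho^9)$, the iterates (11) satisfy

$$\gamma_K(S,g_{\boldsymbol\theta^T})\le4\Gamma+\frac{2M}k+9M\rho .$$

In addition, suppose that $S$ is drawn i.i.d. from $f$ and that $C_f^2:=\int V^2f\,d\mu<\infty$. Let $\hat g$ be any estimator as in (ii), or as in (i) with $\rho:=0$. Then

$$\mathbb E\,\gamma_K(f,\hat g)\le4\inf_{g\in\mathcal G}\gamma_{K_1}(f,g)+\frac{6C_f}{\sqrt n}+\frac{2M}k+9M\rho.\tag{12}$$

*Proof:* (i) At a local minimizer, (5) gives $\Psi(\theta_i)=0$ for all $i\in I$. So for $i\in I$, the value $v_j(\theta_i)$ vanishes unless $\theta_i=u_j$, in which case it equals $\Psi'(u_j)$.

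Suppose that $\theta_i=\theta_l=u_j$ with $i\ne l$. By (5), the second derivative of $L$ in the direction $e_i-e_l$ is $-4\Psi'(u_j)/k$. Since $u_j$ is interior to $\Theta$, it follows that $\Psi'(u_j)\le0$. If instead at most one location equals $u_j$, its contribution is at most $\|v_j\|/k$ by (6). In both cases,

$$\frac1k\sum_{i\in I}v_j(\theta_i)-\frac{\|v_j\|^2}4\le\frac{\|v_j\|}k-\frac{\|v_j\|^2}4\le\frac1{k^2}.$$

Theorem 2 now gives $L(\boldsymbol\theta)\le12\Gamma^2+4M^2/k^2$, which proves (i).

(ii) Define

$$r_i(\boldsymbol\theta):=\Psi_{\boldsymbol\theta}(\theta_i)-\lambda(\theta_i-q_i),\qquad\varepsilon^2(\boldsymbol\theta):=\frac1k\sum_{i\in I}r_i^2(\boldsymbol\theta).$$

*Step 1: an ordered point with a small gradient is nearly optimal.* Suppose that

$$\theta_1\le\dots\le\theta_k\qquad\text{and}\qquad\varepsilon^2(\boldsymbol\theta)\le\lambda^2\beta^2\rho^3.\tag{13}$$

Then $\varepsilon\le\rho^3$, and so

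$$\frac1k\sum_{i\in I}|\Psi(\theta_i)|\le2M\lambda+\varepsilon\le3\rho^3.\tag{14}$$

Fix $j$, and write $u:=u_j$, $v:=v_j$ and $H:=[u-\rho,u+\rho]$. By (14), the locations outside $H$ contribute at most $3\rho^2$ to $\frac1k\sum_{i\in I}v(\theta_i)$. For the locations inside $H$ there are two cases.

In the first case, $\Psi'(t_0)\le\lambda$ for some $t_0\in H$. Since $\Psi'=v+(t-u)v'$, (6) gives $v(t_0)\le\lambda+\rho\|v\|$. Hence $v\le\lambda+3\rho\|v\|$ throughout $H$.

In the second case, $\Psi(t)-\lambda t$ is increasing on $H$. Let $N$ be the number of indices in $I$ whose locations lie in $H$. For two such indices $i<l$, the ordering in (13) gives

$$r_l-r_i\ge\lambda(q_l-q_i)\ge\lambda\beta/k .$$

The sum of squares of $N$ numbers that are pairwise at least $a$ apart is at least $a^2N(N^2-1)/12$. Therefore

$$k\varepsilon^2\ge\frac{\lambda^2\beta^2(N-1)^3}{12k^2},$$

and (13) yields $N\le1+3k\rho$. These locations then contribute at most $(3\rho+1/k)\|v\|$.

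Since $\lambda\le\rho^2$, in both cases we have

$$\frac1k\sum_{i\in I}v(\theta_i)-\frac{\|v\|^2}4\le4\rho^2+\Big(3\rho+\frac1k\Big)\|v\|-\frac{\|v\|^2}4\le4\rho^2+\Big(3\rho+\frac1k\Big)^2 .$$

Insert this and (14) into (7), and use $J\le L+4M\rho^3$. We obtain

$$\frac{J(\boldsymbol\theta)}4\le3\Gamma^2+7M\rho^3+M^2\Big[4\rho^2+\Big(3\rho+\frac1k\Big)^2\Big]\le3\Gamma^2+M^2\Big(\frac{9\rho}2+\frac1k\Big)^2.\tag{15}$$

*Step 2: some iterate satisfies (13).* By (6), the map $t\mapsto t+\tau(\Psi(t)-\lambda t)$ is nondecreasing. So are $\Pi$ and $i\mapsto q_i$. Every iterate is therefore ordered.

The rest is the standard analysis of projected gradient descent [24]. We have $\nabla J=-2r/k$, and by (5) and (6) the map $r$ is $\tau^{-1}$-Lipschitz in the Euclidean norm. Let $\boldsymbol\theta$ and $\boldsymbol\theta^+=\boldsymbol\theta+\delta$ be consecutive iterates. The projection gives $r_i(\boldsymbol\theta)\delta_i\ge\delta_i^2/\tau$, so

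$$J(\boldsymbol\theta^+)\le J(\boldsymbol\theta)-\frac2k\langle r(\boldsymbol\theta),\delta\rangle+\frac{|\delta|^2}{k\tau}\le J(\boldsymbol\theta)-\frac{|\delta|^2}{k\tau}.\tag{16}$$

Consider an index $i$ that is not blocked at $\boldsymbol\theta^+$. If $\theta_i^+$ is interior, then $r_i(\boldsymbol\theta)=\delta_i/\tau$. If $\theta_i^+=-M$, then $r_i(\boldsymbol\theta)\le\delta_i/\tau$ and $r_i(\boldsymbol\theta^+)\ge0$. The case $\theta_i^+=M$ is symmetric. In each case,

$$|r_i(\boldsymbol\theta^+)|\le|\delta_i|/\tau+|r_i(\boldsymbol\theta^+)-r_i(\boldsymbol\theta)|.$$

Together with (16), this gives

$$\varepsilon^2(\boldsymbol\theta^+)\le\frac{4|\delta|^2}{k\tau^2}\le\frac4\tau\big(J(\boldsymbol\theta)-J(\boldsymbol\theta^+)\big).$$

Since $J(\mathbf q)=L(\mathbf q)$ and $J\ge L$, summation gives $\sum_{t=1}^T\varepsilon^2(\boldsymbol\theta^t)\le4\Delta/\tau$. By the choice of $T$, some $\boldsymbol\theta^t$ with $t\le T$ satisfies (13), and hence (15). By (16), $L(\boldsymbol\theta^T)\le J(\boldsymbol\theta^T)\le J(\boldsymbol\theta^t)$. Taking square roots proves (ii).

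Finally, the triangle inequality and (3) give

$$\gamma_K(f,\hat g)\le2\gamma_{K_1}(S,f)+\gamma_K(S,\hat g),\qquad\Gamma\le\gamma_{K_1}(S,f)+\inf_{g\in\mathcal G}\gamma_{K_1}(f,g).$$

The quantity $\gamma_{K_1}(S,f)$ is the norm of an average of $n$ centered i.i.d. Hilbert space vectors, each with second moment at most $C_f^2$. Its expectation is thus at most $C_f/\sqrt n$, and (12) follows. ∎

For the families in example (a), the constants do not depend on $\phi$.

*Corollary 4:* In example (a), let $f\in\mathcal G$. Then (2) holds for every local minimizer. If $k\ge\sqrt n$, $\rho=n^{-1/2}$, $\tau=1/4$ and $\beta=1$, then after any $T\ge64M^3n^{9/2}$ steps of (11),

$$\mathbb E\,\gamma_K(f,g_{\boldsymbol\theta^T})\le\frac{23M}{\sqrt n}.$$

If moreover $\phi$ is standard Gaussian, $n\ge3$ and $b=(\log n)^{-1/2}$, then for a universal constant $C$,

$$\mathbb E\,\|f-g_{\boldsymbol\theta^T}\|_{L_1}\le\frac{C(M\log n)^{3/2}}{\sqrt n}.$$

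*Proof:* By (4), $C_f^2\le2M^2+2\le4M^2$. Also $B\le\frac1{2\pi}\int\kappa\le1$, so $\tau=1/4$ is allowed. Here

$$\hat\Psi=\kappa\,\overline{\hat\phi}\;\frac{\hat\phi\,\hat{\mathbb P}_{\boldsymbol\theta}-\hat S}{\mathrm i\xi},$$

so $\Psi$ is $b^3$ times the convolution of a probability density with a difference of two distribution functions. Thus $|\Psi|\le1$, and (5) gives $\Delta\le4M$. The first two claims follow from Theorem 3.

In the Gaussian case, write $g:=g_{\boldsymbol\theta^T}$. Splitting the frequencies at $1/b$ in Plancherel's identity gives

$$\|f-g\|_{L_2}^2\le\sqrt e\,b^{-5}\gamma_K^2(f,g)+\frac2\pi\int_{|\xi|>1/b}e^{-\xi^2}d\xi\le\sqrt e\,(\log n)^{5/2}\gamma_K^2(f,g)+\frac1n .$$

With $A:=M+\sqrt{\log n}$, the mass of $f$ outside $[-A,A]$ is at most $2/\sqrt n$. Hence

$$\|f-g\|_{L_1}=2\int(f-g)_+\le2\sqrt{2A}\,\|f-g\|_{L_2}+\frac4{\sqrt n},$$

and taking expectations completes the proof. ∎

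In the Gaussian case the force is explicit. With $\Phi$ the standard normal distribution function,

$$\Psi(t)=b^3\Big[\frac1k\sum_{i=1}^k\Phi\Big(\frac{t-\theta_i}{\sqrt{2+b^2}}\Big)-\frac1n\sum_{j=1}^n\Phi\Big(\frac{t-X_j}{\sqrt{1+b^2}}\Big)\Big],$$

so one step of (11) costs $k(k+n)$ evaluations of $\Phi$.

The monotonicity of $w$ cannot simply be dropped. Replace $S$ by $f=\phi_M$ and put all locations at $-M$. Then

$$\Psi(-M)=\frac1{2\pi}\int w(\xi)\frac{\sin2M\xi}{\xi}\,d\xi ,$$

which is negative when $w$ is concentrated near $\pm3\pi/(4M)$. For such a weight, this configuration is a strict local minimizer for every $k$, and its error does not depend on $k$.

The order $1/k$ is optimal for equal weights, even for global minimizers. Let $\mathbb P=(1-\frac1{2k})\delta_0+\frac1{2k}\delta_1$, and let $\chi$ be a band-limited Schwartz function that is positive on $\Theta$. Put $h_1:=t^2(t-1)^2\chi$, and let $h_2$ be a cubic polynomial times $\chi$ with $h_2(0)=h_2'(0)=h_2'(1)=0$ and $h_2(1)=1$. Then $|h_2-\mathbf 1_{t>1/2}|\le ch_1$ on $\Theta$, for some $c$ independent of $k$. Hence, for every $\boldsymbol\theta$,

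$$\frac1{2k}\le\big|\mathbb P_{\boldsymbol\theta}(t>\tfrac12)-\mathbb P(t>\tfrac12)\big|\le\big(\|h_2'\|+c\|h_1'\|\big)\,\gamma_K(g_{\mathbb P},g_{\boldsymbol\theta}).$$

## IV. Conclusion & Discussion

The kernel distance was introduced in [1] to remove statistical assumptions from mixture estimation. For one-parameter families with a monotone embedding, it also removes the need for global optimization: all local minimizers are accurate, and a deterministic gradient method finds an accurate mixture in polynomial time. The reason is that a single condition, (8), gives the right sign both to multiplication of the force by $t-\alpha$ and to its division by $t-u$. These two operations suffice to turn any force into a test function of one sign.

The result is narrower than (1) in several respects. The parameter is one-dimensional, and we claim nothing in higher dimensions. The kernel in example (a) is unbounded, so $f$ needs a second moment. The misspecification term in (12) has the constant $4$ and is measured in the stronger distance $\gamma_{K_1}$.

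The exponent $9$ in the running time is unlikely to be sharp. The weight decay is used only to limit the number of components that can stall near an unstable zero of the force. Unmodified gradient descent can be exponentially slow near saddle points in other problems [25], and we do not know whether Theorem 3(ii) holds with $\lambda=0$.
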